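\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf The Exact Controllable Dimension of Networks of Identical Linear Subsystems Coupled Through Their Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of identical multi-input multi-output linear subsystems are studied, in the setting where scalar-weighted couplings and external actuation enter through the same input matrix. We show that each of the subsystem's $n$ eigenvalues has a \emph{depth} $d_a$, independent of the network, such that the controllable subspace has dimension $\sum_{a=1}^n \rank[S,GS,\ldots,G^{d_a-1}S]$ for every real network matrix $G$ and actuation-location matrix $S$. All uncontrollable modes are determined, with their algebraic multiplicities. The modes of finite depth are the network-invariant modes of Xue and Roy, and their depths are at most the rank of the input matrix. In particular, the network is controllable if and only if $(G,S)$ is controllable with controllability index at most the least depth $\kappa$. This closes the gap between the known structural necessary and sufficient conditions, and $G$ need not be diagonalizable. For $1\le\kappa<\infty$, at least a fraction $1/\kappa$ of the subsystems must be actuated, and the bound is attained on paths. For couplings that bypass the input matrix, we characterize the subsystems for which controllability of $(G,S)$ always suffices.
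\end{abstract}

\section{Introduction}

Identical linear subsystems joined by a weighted graph are a standard model for synchronization in physical networks \cite{wu} and for coordination of multi-agent systems \cite{li}. When only some subsystems can be actuated, one would like to decide controllability by examining the subsystem and the graph separately. Such a separation is known for single-input single-output subsystems \cite{hara,fuhrmann,trumpf}. For multi-input multi-output (MIMO) subsystems, necessary and sufficient tests are available in the form of matrix equations, rank conditions, and independence conditions on eigenvectors \cite{wang,hao1,hao2,trumpf}. These tests cover broader models than ours, but they involve the subsystem and the graph jointly.

The closest earlier work is that of Xue and Roy \cite{xue}.\footnote{Comparisons and statement numbers refer to the 2018 arXiv version. The abstract of the journal version also assumes diagonalizability for the actuation bound.} For a subsystem $(C,A,B)$ with $m$ inputs and outputs, they call $\mu$ a \emph{network-invariant mode} if it is an eigenvalue of $A+\lambda BC$ for every $\lambda$. Assuming a diagonalizable network matrix $G$, they prove two theorems. If there is no such mode, then controllability of the graph-level pair $(G,S)$ implies that of the network. If there is one, then at least $N/m$ of the $N$ subsystems must be actuated, and a similar bound holds in each part of the graph. The second condition is not sufficient, so the question of which graphs can overcome a network-invariant mode remains. The same case remains in the study of generic weights by Zhang, Xia and Zhai \cite{zhang}. For equally weighted channels, they obtain a graph criterion when these modes are absent, and otherwise a rank test on the assembled network.

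The purpose of this note is to settle the question, and further to determine what is lost when controllability fails. The main outcome (Theorem \ref{th:main}) is that the eigenvalues of $A$ can be assigned depths $d_1,\ldots,d_n\in\{0,1,\ldots,m\}\cup\{\infty\}$, depending on the subsystem alone, so that the controllable subspace of every network in the model of \cite{xue} has dimension
\[
\sum_{a=1}^n \rank\,[S,GS,\ldots,G^{d_a-1}S].
\]
The theorem also lists the uncontrollable modes. It assumes neither diagonalizability of $G$ nor minimality of the subsystem. Exact, separated tests for controllability and stabilizability follow (Corollary \ref{cor:test}). So do both theorems of \cite{xue}, with $m$ replaced in the actuation bound by the least depth, which is the optimal constant for each subsystem (Theorem \ref{th:graph} and Lemma \ref{lem:tight}).

The argument starts from the observation that feedback on $(G,S)$ can be realized as feedback on the network. Brunovsk\'y's classical normal form \cite{brunovsky} then splits the network into cascades. The remaining work is to show that successive members of a cascade lose nested sets of modes, and that this loss settles at the network-invariant modes after at most $m$ steps. The dimension formula can fail if the couplings bypass the input matrix. For that broader model, we determine exactly when controllability of $(G,S)$ is always sufficient (Theorem \ref{th:general}).

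Section II introduces the model, and Section III carries out the reduction to cascades. Section IV defines the depths and develops their algebraic and graph-theoretic consequences.

\section{Model}

We use the model of \cite{xue}. There are $N$ subsystems with states ${\bf x}_i\in\R^n$, of which $M\ge1$ are actuated. They obey
\[
\dot{\bf x}_i=A{\bf x}_i+B\Big(\sum_{j=1}^N g_{ij}C{\bf x}_j+\alpha_i{\bf u}_i\Big),
\]
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, and $\alpha_i$ is $1$ at actuated subsystems and $0$ elsewhere. Stacking the states gives the \emph{network}
\begin{equation}\label{full}
\dot{\bf x}=(I_N\otimes A+G\otimes BC){\bf x}+(S\otimes B){\bf u}.
\end{equation}
Here $G=[g_{ij}]$ is any real matrix, and the columns of $S\in\R^{N\times M}$ are the unit vectors ${\bf e}_i$ of the actuated subsystems. As in \cite{xue}, $(C,A,B)$ is the \emph{subsystem model} and $(G,S)$ is the \emph{global model}. The digraph $\Gamma$ has an edge from $j$ to $i\ne j$ when $g_{ij}\neq0$. In Sections III and IV-A, $S$ may be any real matrix of full column rank.

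The global model enters our results through the ranks
\[
r_k=\rank\,[S,GS,\ldots,G^{k-1}S],\qquad r_0=0,\quad r_\infty=r_N,
\]
and through the list $\Lambda$ of its $N-r_\infty$ uncontrollable eigenvalues, repeated according to algebraic multiplicity. When $r_\infty=N$, the least $k$ with $r_k=N$ is the \emph{controllability index} of $(G,S)$.

For the subsystem model, set $q=\rank B$ and factor
\begin{equation}\label{factor}
\chi(s,\lambda):=\det(sI-A-\lambda BC)=\varphi(s)\,\psi(s,\lambda),
\end{equation}
where $\varphi$ is the monic greatest common divisor of the coefficients of $\chi$ as a polynomial in $\lambda$. This is the usual split into fixed and parameter-dependent modes (see \cite{zhang}). The roots of $\varphi$ are exactly the network-invariant modes. The polynomial $\psi$ is monic in $s$, and $\psi(\mu,\cdot)$ is a nonzero polynomial for every $\mu\in\C$.

For any pair $(F,E)$, let ${\cal R}(F,E)$ be its controllable subspace. Its \emph{uncontrollable polynomial} is the characteristic polynomial of the map induced by $F$ on the quotient by ${\cal R}(F,E)$. For the network \eqref{full}, these two objects are denoted by ${\cal R}$ and $\Delta(s)$, so that $\dim{\cal R}=nN-\deg\Delta$. Our aim is to compute $\Delta$.

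\section{Reduction to Cascades}

Two standard properties of uncontrollable polynomials are needed. First, they are unchanged by state feedback and by invertible changes of state or input coordinates. Second, suppose that
\[
F=\begin{bmatrix}F_1&0\\ *&F_2\end{bmatrix},\qquad E=\begin{bmatrix}E_1\\E_2\end{bmatrix},
\]
with diagonal blocks of sizes $n_1$ and $n_2$. The subspace ${\cal L}=\{{\bf y}:(0,{\bf y})\in{\cal R}(F,E)\}$ is $F_2$-invariant, and ${\cal R}(F,E)$ projects onto ${\cal R}(F_1,E_1)$. The induced surjection between the two quotient spaces therefore has kernel isomorphic to $\R^{n_2}/{\cal L}$. This gives the \emph{triangular rule}: the uncontrollable polynomial of $(F,E)$ is that of $(F_1,E_1)$ times the characteristic polynomial of $F_2$ on $\R^{n_2}/{\cal L}$.

Let $J_k$ be the $k\times k$ matrix with ones on the subdiagonal and zeros elsewhere. The network with global model $(J_k,{\bf e}_1)$ is called the \emph{$k$-cascade}:
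\[
\dot{\bf x}_1=A{\bf x}_1+B{\bf u},\qquad
\dot{\bf x}_j=A{\bf x}_j+BC{\bf x}_{j-1}\quad(2\le j\le k).
\]
Write $\theta_k(s)$ for its uncontrollable polynomial, and put $\theta_0=1$.

We recall Brunovsk\'y's theorem \cite{brunovsky,kailath}, applied to the controllable part of $(G,S)$. There are a real matrix $K$, real invertible matrices $T$ and $U$, and integers $\nu_1,\ldots,\nu_M\ge1$ such that
\begin{align*}
T^{-1}(G+SK)T&=\begin{bmatrix}\diag(J_{\nu_1},\ldots,J_{\nu_M})&*\\0&G_u\end{bmatrix},\\
T^{-1}SU&=\begin{bmatrix}\diag({\bf e}_1,\ldots,{\bf e}_1)\\0\end{bmatrix}.
\end{align*}
The eigenvalues of $G_u$ form the list $\Lambda$. These transformations preserve the ranks $r_k$, so
\begin{equation}\label{ranks}
r_k=\sum_{i=1}^M\min(k,\nu_i).
\end{equation}
The normal form passes to the network:

\begin{lemma}\label{lem:reduce}
The uncontrollable polynomial of \eqref{full} is
\[
\Delta(s)=\prod_{i=1}^M\theta_{\nu_i}(s)\prod_{\lambda\in\Lambda}\chi(s,\lambda).
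\]
\end{lemma}

\begin{IEEEproof}
Since $(S\otimes B)(K\otimes C)=SK\otimes BC$, the state feedback $K\otimes C$ replaces $G$ by $G+SK$ in \eqref{full}. Now change coordinates by $T\otimes I_n$ and $U\otimes I_m$. The resulting system is block upper triangular. Its first block is a direct sum of cascades of lengths $\nu_1,\ldots,\nu_M$ with independent inputs. Its second block has state matrix $I\otimes A+G_u\otimes BC$, and is affected neither by the input nor by the first block. Hence $\Delta$ is $\prod_i\theta_{\nu_i}$ times the characteristic polynomial of that matrix. Triangularizing $G_u$ over $\C$ shows that this polynomial is $\prod_{\lambda\in\Lambda}\chi(s,\lambda)$.
\end{IEEEproof}

The next lemma says that a mode which is lost at one position of a cascade is also lost at all later positions:

\begin{lemma}\label{lem:nested}
For $k\ge1$, the ratio $\varphi_k=\theta_k/\theta_{k-1}$ is a monic polynomial, and $\varphi_k$ divides $\varphi_{k+1}$.
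\end{lemma}

\begin{IEEEproof}
Let ${\cal L}_k$ be the set of ${\bf y}\in\R^n$ such that $(0,\ldots,0,{\bf y})$ is reachable from rest in the $k$-cascade. By the triangular rule, ${\cal L}_k$ is $A$-invariant and $\varphi_k$ is the characteristic polynomial of $A$ on $\R^n/{\cal L}_k$.

Suppose an input steers the $(k+1)$-cascade from rest to $(0,\ldots,0,{\bf y})$. Then $({\bf x}_2,\ldots,{\bf x}_{k+1})$ is a trajectory of the $k$-cascade under the input $C{\bf x}_1(t)$, and it too runs from rest to $(0,\ldots,0,{\bf y})$. Thus ${\cal L}_{k+1}\subseteq{\cal L}_k$. So $\R^n/{\cal L}_k$ is a quotient of $\R^n/{\cal L}_{k+1}$ by an invariant subspace, which gives the divisibility.
\end{IEEEproof}

\section{A Classification of Modes by Depth}

In this section, each eigenvalue of the subsystem is labeled by the number of cascade positions over which it stays controllable. Three cases arise:
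\begin{enumerate}
\item Modes of depth $0$ are already uncontrollable in an isolated subsystem.
\item Modes of finite positive depth are the remaining network-invariant modes.
\item Modes of infinite depth are never lost in a cascade.
\end{enumerate}
We first establish this classification and the resulting formula for $\Delta$. We then examine the actuation needed for modes of finite depth, and finally consider more general couplings.

\subsection{Depths and the Controllable Subspace}

The key step is to identify the limit of the chain $\varphi_1,\varphi_2,\ldots$, and to bound the number of steps needed to reach it. We do so by using Lemma \ref{lem:reduce} to trade the cascade for a parallel connection, to which an interpolation argument applies.

\begin{lemma}\label{lem:limit}
For every $k>q$, we have $\varphi_k=\varphi$. If $(C,A)$ is observable, then $\varphi_k=\varphi$ for every $k\ge m$.
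\end{lemma}

\begin{IEEEproof}
Since $q\le m$, there are two cases to treat: $k>q$, and $k=q=m$ with $(C,A)$ observable.

\emph{Step 1: a parallel connection.} Choose distinct real numbers $\lambda_1,\ldots,\lambda_k$ so that $\varphi$ and the polynomials $\psi_i(s)=\psi(s,\lambda_i)$ are pairwise coprime. They can be chosen one at a time, because each root $\mu$ of $\varphi\psi_1\cdots\psi_{i-1}$ rules out only the finitely many zeros of $\psi(\mu,\cdot)$. Put $A_i=A+\lambda_iBC$, which has characteristic polynomial $\varphi\psi_i$. Consider the system
\begin{equation}\label{parallel}
\dot{\bf x}_i=A_i{\bf x}_i+B{\bf u},\qquad i=1,\ldots,k.
\end{equation}
This is a network with $G=\diag(\lambda_1,\ldots,\lambda_k)$ and $S$ the all-ones column. That global model is controllable, with $\nu_1=k$. By Lemma \ref{lem:reduce}, the uncontrollable polynomial of \eqref{parallel} is $\theta_k$, and that of its first $k-1$ blocks is $\theta_{k-1}$. By the triangular rule, $\varphi_k$ is the characteristic polynomial of $A_k$ on $\R^n/{\cal L}$, where ${\cal L}$ consists of the ${\bf y}$ for which $(0,\ldots,0,{\bf y})$ is reachable in \eqref{parallel}.

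Let ${\cal Z}=\ker\psi_k(A_k)$. As $\varphi$ and $\psi_k$ are coprime, the primary decomposition shows that $A_k$ has characteristic polynomial $\varphi$ on $\R^n/{\cal Z}$. It therefore suffices to prove ${\cal L}={\cal Z}$.

\emph{Step 2: polynomial inputs.} For a polynomial vector ${\bf v}(s)=\sum_j{\bf v}_js^j\in\R[s]^m$, define
\[
{\bf y}_i({\bf v})=\sum_jA_i^jB{\bf v}_j .
\]
The reachable states of \eqref{parallel} are the tuples $({\bf y}_1({\bf v}),\ldots,{\bf y}_k({\bf v}))$. Also, ${\bf y}_i(p{\bf v})=p(A_i){\bf y}_i({\bf v})$ for every $p\in\R[s]$. Since $sI-A_i$ divides $s^jI-A_i^j$, the strictly proper part of $(sI-A_i)^{-1}B{\bf v}(s)$ is $(sI-A_i)^{-1}{\bf y}_i({\bf v})$. With
\[
P(s,\lambda)=\adj(sI-A-\lambda BC)\,B,
\]
we obtain
\begin{equation}\label{divide}
{\bf y}_i({\bf v})=0\iff\varphi\psi_i\text{ divides }P(s,\lambda_i){\bf v}(s),
\end{equation}
where divisibility is meant entrywise.

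The degree of $P$ in $\lambda$ is less than $q$. Indeed, by Cramer's rule, each entry of $P$ is the determinant of $sI-A-\lambda BC$ with one column replaced by a column of $B$. By multilinearity, its $\lambda^j$ coefficient is a sum of determinants having $j+1$ columns in the range of $B$. These vanish when $j\ge q$.

\emph{Step 3: ${\cal L}\subseteq{\cal Z}$.} Suppose that ${\bf y}_i({\bf v})=0$ for all $i<k$. Let $\rho(s,\lambda)$ be the remainder of $P(s,\lambda){\bf v}(s)$ on division by $\varphi(s)$. It has degree less than $q$ in $\lambda$, and by \eqref{divide} it vanishes at $\lambda=\lambda_1,\ldots,\lambda_{k-1}$. If $k>q$, this forces $\rho=0$.

In the other case $k=q=m$, it gives $\rho={\bf z}(s)\pi(\lambda)$ with $\pi(\lambda)=\prod_{i<k}(\lambda-\lambda_i)$. From $(sI-A-\lambda BC)P=\varphi\psi B$ we get
\[
\pi(\lambda)\,(sI-A-\lambda BC)\,{\bf z}(s)\equiv0\pmod{\varphi(s)}.
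\]
The factor $\pi$ is monic in $\lambda$, so it can be cancelled. Comparing powers of $\lambda$ gives $A{\bf z}\equiv s{\bf z}$ and $BC{\bf z}\equiv0$. As $B$ has full column rank, $CA^j{\bf z}\equiv s^jC{\bf z}\equiv0$ for all $j$. The observability matrix has a constant left inverse, so ${\bf z}\equiv0$. Since $\rho$ is a remainder modulo $\varphi$, again $\rho=0$.

In both cases, $\varphi$ divides $P(s,\lambda_k){\bf v}(s)$. Applying \eqref{divide} to $\psi_k{\bf v}$ yields $\psi_k(A_k){\bf y}_k({\bf v})=0$, that is, ${\bf y}_k({\bf v})\in{\cal Z}$.

\emph{Step 4: ${\cal Z}\subseteq{\cal L}$.} By feedback invariance, $\theta_1$ is the uncontrollable polynomial of $(A+\lambda BC,B)$ for every real $\lambda$. Hence it divides every $\chi(\cdot,\lambda)$. By interpolation it divides each coefficient of $\chi$ in $\lambda$, and so it divides $\varphi$. Thus $\theta_1$ is coprime to $\psi_k$, and $\psi_k(A_k)$ acts invertibly on $\R^n/{\cal R}(A_k,B)$. It follows that ${\cal Z}\subseteq{\cal R}(A_k,B)$.

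The polynomial $p=\varphi\psi_1\cdots\psi_{k-1}$ is coprime to $\psi_k$, so $p(A_k)$ is invertible on ${\cal Z}$. Any ${\bf y}\in{\cal Z}$ can therefore be written as $p(A_k){\bf y}_k({\bf v})={\bf y}_k(p{\bf v})$ for some ${\bf v}$. For $i<k$, the Cayley--Hamilton theorem gives $p(A_i)=0$, and hence ${\bf y}_i(p{\bf v})=0$. So ${\bf y}\in{\cal L}$.
\end{IEEEproof}

Put $\varphi_0=1$. Lemmas \ref{lem:nested} and \ref{lem:limit} give the polynomial factorization
\[
\det(sI-A)=\psi(s,0)\prod_{k=0}^{q}\frac{\varphi_{k+1}(s)}{\varphi_k(s)},
\]
which sorts the eigenvalues of $A$ into groups.

\begin{definition}
List the eigenvalues of $A$ with algebraic multiplicity as $\mu_1,\ldots,\mu_n$. Those contributed by the factor $\varphi_{k+1}/\varphi_k$ have \emph{depth} $d_a=k$, and those contributed by $\psi(s,0)$ have depth $d_a=\infty$. The \emph{least depth} is $\kappa=\min_ad_a$.
\end{definition}

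The depths depend only on $(C,A,B)$. Different copies of a repeated eigenvalue may have different depths. We can now state the main result:

\begin{theorem}\label{th:main}
Let $(C,A,B)$ be any subsystem model. Its eigenvalues of finite depth are the roots of $\varphi$, with multiplicity. Every finite depth is at most $\rank B$, and is at most $m-1$ if $(C,A)$ is observable. For every global model $(G,S)$, the network \eqref{full} satisfies
\begin{equation}\label{dimension}
\dim{\cal R}=\sum_{a=1}^n r_{d_a}
\end{equation}
and
\begin{equation}\label{modes}
\Delta(s)=\prod_{a:\,d_a<\infty}(s-\mu_a)^{N-r_{d_a}}\prod_{\lambda\in\Lambda}\psi(s,\lambda).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The statements about depths follow from the definition and Lemma \ref{lem:limit}. For the rest of the proof, let $a$ range over the indices of finite depth. By definition $\varphi_j=\prod_{d_a<j}(s-\mu_a)$, so
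\[
\theta_k=\varphi_1\cdots\varphi_k=\prod_a(s-\mu_a)^{k-\min(k,d_a)}.
\]
Using \eqref{ranks}, we obtain
\[
\prod_{i=1}^M\theta_{\nu_i}=\prod_a(s-\mu_a)^{r_\infty-r_{d_a}}.
\]
Using \eqref{factor}, we obtain
\[
\prod_{\lambda\in\Lambda}\chi(s,\lambda)=\prod_a(s-\mu_a)^{N-r_\infty}\prod_{\lambda\in\Lambda}\psi(s,\lambda).
\]
By Lemma \ref{lem:reduce}, the product of these two expressions is $\Delta$, which proves \eqref{modes}. The degree of $\psi$ in $s$ is the number of infinite depths, and $\Lambda$ has $N-r_\infty$ members. So each of the $n$ eigenvalues, whether its depth $d$ is finite or not, contributes $N-r_d$ to $\deg\Delta$. This proves \eqref{dimension}.
\end{IEEEproof}

For the question of controllability alone, the subsystem is summarized by the single number $\kappa$:

\begin{corollary}\label{cor:test}
The network \eqref{full} is controllable if and only if $r_\kappa=N$, that is, if and only if $(G,S)$ is controllable with controllability index at most $\kappa$. It is stabilizable if and only if 1) $A+\lambda BC$ is Hurwitz for every $\lambda\in\Lambda$, and 2) $r_{d_a}=N$ whenever $d_a<\infty$ and $\operatorname{Re}\mu_a\ge0$.
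\end{corollary}

\begin{IEEEproof}
The ranks $r_k$ are nondecreasing and at most $N$, so \eqref{dimension} equals $nN$ exactly when $r_\kappa=N$. Stabilizability means that all roots of $\Delta$ have negative real part. By \eqref{modes}, conditions 1) and 2) imply this. Conversely, 1) is necessary by Lemma \ref{lem:reduce}, and 2) is necessary by \eqref{modes}.
\end{IEEEproof}

There are no network-invariant modes exactly when $\kappa=\infty$. In that case the corollary gives \cite[Theorem 2]{xue} for every $G$, defective or not. For finite $\kappa$, it identifies precisely the graphs on which the network-invariant modes can be controlled.

\subsection{Scenarios with Modes of Finite Depth}

The least depth can be read from the eigenvectors of $A+\lambda BC$, without forming any cascade. Call a nonzero row vector ${\bf w}(\lambda)$ with entries in $\C[\lambda]$ a \emph{polynomial eigenvector} if ${\bf w}(\lambda)(A+\lambda BC)=\mu{\bf w}(\lambda)$ identically in $\lambda$, for a constant $\mu$. Such a $\mu$ is necessarily a network-invariant mode. We use the conventions $\deg0=-1$ and $\min\emptyset=\infty$.

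\begin{lemma}\label{lem:pencil}
The least depth $\kappa$ is the minimum of $1+\deg({\bf w}(\lambda)B)$ over all polynomial eigenvectors ${\bf w}$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $k\ge0$. By Corollary \ref{cor:test}, $\kappa\le k$ if and only if the $(k+1)$-cascade is uncontrollable. By the Popov--Belevitch--Hautus (PBH) test \cite{kailath}, this means that there are $\mu\in\C$ and rows ${\bf w}_1,\ldots,{\bf w}_{k+1}$, not all zero, with ${\bf w}_1B=0$ and
\[
{\bf w}_j(\mu I-A)={\bf w}_{j+1}BC\quad(1\le j\le k+1),
\]
where ${\bf w}_{k+2}=0$. Comparing coefficients, these conditions say exactly that ${\bf w}(\lambda)=\sum_j{\bf w}_j\lambda^{k+1-j}$ is a polynomial eigenvector with $\deg{\bf w}\le k$ and $\deg({\bf w}B)\le k-1$.

It remains to show that any polynomial eigenvector with $\deg({\bf w}B)\le k-1$ forces $\kappa\le k$. If $(A,B)$ is uncontrollable, then $\kappa=0$. Otherwise $[\mu I-A,\;B]$ has a constant right inverse, and the identity ${\bf w}[\mu I-A,\;B]=[\lambda{\bf w}BC,\;{\bf w}B]$ gives $\deg{\bf w}\le k$.
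\end{IEEEproof}

Thus $\kappa\le1$ exactly when some polynomial eigenvector has a constant projection on $B$. This is the projection-fixed situation of \cite[Lemma 6]{xue}, in which controllability requires actuation of every subsystem. The next two examples have larger depths.

\begin{example}
The subsystem in \cite[Example 3]{xue} has $m=4$, $B=[{\bf e}_1,{\bf e}_2,{\bf e}_1,{\bf e}_2]$, and
\[
A+\lambda BC=\begin{bmatrix}0.6+\lambda&0.4-\lambda&0\\0.2+\lambda&0.7-\lambda&0.1\\0&0.2&0.8\end{bmatrix}.
\]
Here $\varphi=s-1$ and $\psi=s^2-1.1s+0.26-0.1\lambda$. The polynomial eigenvectors are the nonzero polynomial multiples of $[\,0.4+2\lambda,\;0.8-2\lambda,\;0.4-\lambda\,]$. The depths are therefore $2,\infty,\infty$, and on every graph
\[
\dim{\cal R}=\rank\,[S,GS]+2r_\infty .
\]
On a three-node path actuated at nodes $1$ and $2$, the dimension is $9$, in agreement with \cite{xue}. If only node $1$ is actuated, then $(G,S)$ is still controllable and the actuation bounds of \cite{xue} are met. However, the dimension is $8$, and $\Delta=s-1$.
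\end{example}

\begin{example}\label{ex:sharp}
Take $n=m$, $A=J_m$, $B=I$, and $C=-\diag(1,\ldots,1,0)$. Then $\chi=s(s+\lambda)^{m-1}$ and $\varphi=s$. The polynomial eigenvectors are the nonzero polynomial multiples of $[1,\lambda,\ldots,\lambda^{m-1}]$, so $\kappa=m=\rank B$. Appending a zero column to $B$ and the row ${\bf e}_m^T$ to $C$ gives an observable subsystem with $m+1$ channels and the same $\kappa$. Both depth bounds in Theorem \ref{th:main} are thus attained.
\end{example}

A finite least depth limits both the number of subsystems that an actuator can serve and their distance from it. Let $\delta(v)$ be the length of a shortest path in $\Gamma$ from an actuated vertex to $v$.

\begin{theorem}\label{th:graph}
Suppose that $\kappa<\infty$ and that the network \eqref{full} is controllable. Then $\delta(v)<\kappa$ for every vertex $v$, and $M\ge\lceil N/\kappa\rceil$. More generally, let ${\cal T}$ be a set of $\widehat N$ vertices. Let ${\cal Q}\subseteq{\cal T}$ consist of its $\widehat M$ actuated vertices and the $b$ other vertices that receive an edge from outside ${\cal T}$. Then
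\begin{equation}\label{cut}
\widehat N\le\sum_{v\in{\cal Q}}(\kappa-\delta(v))\le\kappa\widehat M+(\kappa-1)b .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Corollary \ref{cor:test} gives $r_\kappa=N$, so $\kappa\ge1$. Row $v$ of $G^jS$ is zero for $j<\delta(v)$, and therefore $\delta(v)<\kappa$.

Fix a column ${\bf e}$ of $S$. Let ${\bf y}_j$ be the restriction of $G^j{\bf e}$ to ${\cal T}$, and let $\widehat G$ be the principal submatrix of $G$ on ${\cal T}$. The vector ${\bf y}_0$ is zero or is the unit vector of an actuated vertex. For $j\ge1$, entry $v$ of ${\bf y}_j-\widehat G{\bf y}_{j-1}$ is $\sum_{i\notin{\cal T}}g_{vi}(G^{j-1}{\bf e})_i$. This vanishes unless $v\in{\cal Q}$ and $\delta(v)\le j$. By induction,
\[
{\bf y}_j\in\operatorname{span}\{\widehat G^{\,h}{\bf e}_v:\ v\in{\cal Q},\ 0\le h\le j-\delta(v)\}.
\]
Since $r_\kappa=N$, the vectors ${\bf y}_j$ with $j<\kappa$, taken over all columns of $S$, span $\R^{\widehat N}$. Counting the vectors on the right for $j=\kappa-1$ proves the first inequality in \eqref{cut}. The second holds because $\delta(v)\ge1$ at unactuated vertices. Taking ${\cal T}$ to be the whole vertex set gives $N\le\kappa M$.
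\end{IEEEproof}

Since $\kappa\le m$, inequality \eqref{cut} implies the bound $\widehat N\le m(\widehat M+b)$ of \cite[Theorem 1]{xue}, now for arbitrary $G$. For an observable subsystem with a network-invariant mode, controllability even requires $N\le(m-1)M$. In particular, such a subsystem with two channels needs actuation at every node.

The constant $\kappa$ cannot be lowered for any subsystem, as layered graphs show:

\begin{lemma}\label{lem:tight}
Let $1\le\kappa<\infty$. Suppose the vertices are split into layers of equal size, with corresponding blocks $G_{ij}$, such that $G_{ij}=0$ for $i>j+1$ and every $G_{j+1,j}$ is invertible. Then actuating layers $1,\kappa+1,2\kappa+1,\ldots$ makes the network controllable. In particular, the minimum number of actuated subsystems is exactly $\lceil N/\kappa\rceil$ on any path with nonzero weights, and on any rectangular grid with nonzero weights in which the number of vertices along one side is divisible by $\kappa$.
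\end{lemma}

\begin{IEEEproof}
Replace $G$ by $G-SS^TG$. This feedback preserves the ranks $r_k$ and sets the rows of the actuated layers to zero. Group the layers into consecutive segments, each beginning at an actuated layer. With respect to the segments, $G$ is now block upper triangular and $S$ is block diagonal. After a column permutation, $[S,\ldots,G^{\kappa-1}S]$ is therefore block upper triangular, and its diagonal blocks are the corresponding matrices of the individual segments.

Consider a segment with $h\le\kappa$ layers. The first $h$ block columns of its matrix form a block triangular matrix, whose diagonal blocks are the identity and products of the invertible blocks $G_{j+1,j}$. So each segment has full row rank, and $r_\kappa=N$. Corollary \ref{cor:test} gives controllability. For a path, take single vertices as layers. For a grid, take the slices perpendicular to the given side. In both cases $\lceil N/\kappa\rceil$ vertices are actuated, which is optimal by Theorem \ref{th:graph}.
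\end{IEEEproof}

\subsection{Scenarios with General Couplings}

The models in \cite{wang,hao1} allow an arbitrary coupling matrix $D\in\R^{n\times n}$ in place of $BC$, which gives the pair
\begin{equation}\label{general}
(I_N\otimes A+G\otimes D,\ S\otimes B).
\end{equation}
Here the ranks $r_k$ no longer determine the controllable dimension. For instance, take $n=2$, $A=0$, $B={\bf e}_1$, $D={\bf e}_2{\bf e}_1^T$, and $N=1$. The choices $G=0$ and $G=1$ have the same ranks, but give dimensions $1$ and $2$.

One direction of our results does carry over. Let $\widetilde B=[B,\;D]$ and $\widetilde C=[0,\;I]^T$, so that $D=\widetilde B\widetilde C$. Replacing $B$ by $\widetilde B$ in \eqref{general} can only enlarge the controllable subspace. Hence the right side of \eqref{dimension}, computed with the depths of $(\widetilde C,A,\widetilde B)$, bounds the controllable dimension of \eqref{general} from above.

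It is noted in \cite{xue} that \eqref{general} can be uncontrollable for a controllable global model, even without network-invariant modes. We now identify the missing condition. Suppose that $\mu$ is not a network-invariant mode, meaning here that $\det(\mu I-A-\lambda D)$ is not identically zero in $\lambda$. The Weierstrass form \cite{gantmacher} provides invertible complex matrices $X$ and $Y$ with
\begin{equation}\label{weier}
X(\mu I-A)Y=\diag(\Phi,I),\quad XDY=\diag(I,\Omega),
\end{equation}
where $\Phi$ is $h\times h$ for some $h\le n$, and $\Omega$ is nilpotent. Let $X_\mu$ be the first $h$ rows of $X$. They form a basis for the span of the left eigenvectors and generalized eigenvectors of the pencil at its finite eigenvalues $\lambda$, and they satisfy
\begin{equation}\label{deflate}
X_\mu(\mu I-A)=\Phi X_\mu D .
\end{equation}

\begin{theorem}\label{th:general}
For real $A$, $D$ and $B$, the following statements are equivalent:
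\begin{enumerate}
\item The pair \eqref{general} is controllable for every controllable global model.
\item It is controllable for every controllable global model with $M=1$ and $N\le2n$.
\item There is no network-invariant mode, and the rows of $X_\mu B$ are linearly independent for every $\mu\in\C$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Arrange the $N$ blocks of a left eigenvector as the rows of a matrix. The PBH test then says that \eqref{general} is uncontrollable exactly when some $\mu\in\C$ and some nonzero $W\in\C^{N\times n}$ satisfy
\begin{equation}\label{pbh}
W(\mu I-A)=G^TWD,\qquad S^TWB=0.
\end{equation}
This is the form of the test used in \cite{wang}. Clearly 1) implies 2).

Assume 2). If there were a network-invariant mode, then $(\widetilde C,A,\widetilde B)$ would have least depth at most $\rank\widetilde B\le n$, by Theorem \ref{th:main}. Its $(n+1)$-cascade would be uncontrollable, and so would \eqref{general} with global model $(J_{n+1},{\bf e}_1)$. This contradicts 2).

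Next, suppose that ${\bf y}X_\mu B=0$ for a nonzero row ${\bf y}$. The product of the characteristic polynomials of $\Phi$ and $\overline\Phi$ is a real polynomial $t^N+\sum_{j<N}p_jt^j$, with $N=2h\le2n$, that annihilates $\Phi$. Let $G^T$ be its companion matrix, with ones on the superdiagonal and last row $[-p_0,\ldots,-p_{N-1}]$. With $S={\bf e}_1$, the pair $(G,S)$ is controllable. The matrix $V$ with rows ${\bf y},{\bf y}\Phi,\ldots,{\bf y}\Phi^{N-1}$ satisfies $G^TV=V\Phi$. By \eqref{deflate}, $W=VX_\mu$ solves \eqref{pbh}, and its first row ${\bf y}X_\mu$ is nonzero. This again contradicts 2), so 3) holds.

Finally, assume 3). Let $(G,S)$ be controllable, and let $W$ solve \eqref{pbh}. Write $W=[W_1,\;W_2]X$, where $W_1$ has $h$ columns. Then \eqref{weier} gives
\[
W_1\Phi=G^TW_1,\qquad W_2=G^TW_2\Omega .
\]
Iterating the second equation gives $W_2=0$, because $\Omega$ is nilpotent. Thus $S^TW_1X_\mu B=0$, and 3) yields $S^TW_1=0$. Consequently $S^T(G^T)^jW_1=S^TW_1\Phi^j=0$ for every $j$. Controllability of $(G,S)$ forces $W_1=0$, which proves 1).
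\end{IEEEproof}

For $D=BC$, independence of the projected eigenvectors is the property established in \cite[Lemma 8]{xue}. Theorem \ref{th:general} shows that this property, extended to generalized eigenvectors, is exactly the additional requirement for other couplings.

\subsection{Discussion}

For the model \eqref{full}, the controllable dimension separates into a list of depths for the subsystem and a list of ranks for the graph. Several consequences are worth recording:
\begin{itemize}
\item The depths are computed once, from cascades with at most $n(q+1)$ states. They then apply to networks of every size.

\item Let $f=\deg\varphi$. If $(G,S)$ is controllable, then \eqref{modes} and the bound $r_k\le kM$ give
\[
f\,(N-qM)\le\deg\Delta\le fN .
\]
As $M/N\to0$, the uncontrollable fraction of the state space therefore tends to $f/n$, whatever the topology.

\item When the weights are free parameters, Corollary \ref{cor:test} makes structural controllability equivalent to $r_\kappa=N$ for generic weights. For any number of actuators, this replaces the $nN$-row rank test of \cite[Proposition 1]{zhang} by a test on the global model.

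\item Han, Cheng and Zhang \cite{han} consider a matrix $G$ with independent free entries on a given pattern. They show that finding the fewest actuated nodes with $r_k=N$ generically takes polynomial time for $k=1,2$, and is NP-hard for each fixed $k\ge3$. For such $G$ and a fixed subsystem, minimum actuation of \eqref{full} is therefore polynomial when $\kappa\in\{1,2\}$ and NP-hard when $3\le\kappa<\infty$. All these values occur, by Example \ref{ex:sharp}.

\item Transposing \eqref{full} gives the corresponding formulas for observability from the outputs $C{\bf x}_i$ of selected subsystems. The relevant depths are those of $(B^T,A^T,C^T)$.
\end{itemize}

\end{document}
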